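# Monotone Equal-Weight Bounds on the Mean of a Convex Function over a Lattice Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** For a uniform distribution on the unit cube or the standard simplex, the order-$n$ Edmundson-Madansky bound of Dokov and Morton is the plain average of a convex function over the grid of mesh $1/n$. These averages therefore decrease to the expectation. We determine all full-dimensional lattice polytopes on which this remains true, for every convex function, when $n$ runs through the multiples of some integer $k$. Three conditions are together necessary and sufficient: (i) the primitive edge vectors at each vertex form a lattice basis, (ii) every grid has the same centroid as the polytope, and (iii) a strict Hermite-Hadamard inequality, known in geometry as K-polystability, holds between the polytope and its boundary. Under these conditions, and for suitable $k$, the interior grid points also give increasing lower bounds. An octagon shows that $k=1$ is not always possible.

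## 1 Introduction

In this paper we ask on which polytopes the grid averages of every convex function decrease as the grid is refined. The question comes from the bounds of Dokov and Morton [7]. They extend the inequality of Edmundson [10] and Madansky [14] to a decreasing sequence of upper bounds on $\mathbf Ef(\xi)$, where $f$ is convex and $\xi$ takes values in a hyper-rectangle or a simplex. Their $n$-th bound evaluates $f$ on a uniform grid, with weights equal to expectations of Bernstein basis polynomials. If $\xi$ is uniformly distributed then all these weights are equal. So on these two domains the simplest quadrature rule has an error of known sign, and refinement never makes it worse.

The Bernstein construction does not go much further, because nonnegative polynomial barycentric coordinates exist only on products of simplices (Winter and Baumbach [20]; see also [1]). The equal-weight rule, on the other hand, makes sense on every lattice polytope, i.e., every polytope with integer vertices. We characterize the lattice polytopes on which this rule is monotone along the meshes $1/k,1/(2k),1/(3k),\dots$ for some $k$. Equivalently, we classify up to dilation the polytopes on which the full sequence of averages is monotone.

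On an interval, Bennett and Jameson [3] prove that the averages decrease when the endpoints are included and increase when they are omitted. Apart from [7], the closest multivariate work is in algebraic geometry. Ono [18] shows that the grid average bounds the mean of every convex function from above exactly when an associated toric manifold is Chow semistable, and he identifies a centroid obstruction in [17]. By results of Donaldson [8], Mabuchi [13] and Futaki [11], the bound holds on all sufficiently fine grids if this obstruction vanishes and the manifold has a Kähler metric of constant scalar curvature. Lee and Yotsutani [12] give a combinatorial treatment that also covers some singular toric varieties.

Those geometric results compare one grid with the integral. Monotonicity requires comparing two grids that need not be nested, and for a fixed step $k$ their averages of a smooth function differ by only $O(n^{-2})$. We show that the hypotheses known to give the upper bound on toric manifolds also give monotonicity, along with a monotone sequence of lower bounds. We then prove the converse: monotonicity of the upper bounds forces each of these hypotheses, including smoothness of the variety.

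Our proofs use only convex analysis and standard facts on lattice sums. We borrow a compactness argument for normalized convex functions from Donaldson [9], and, as in [12], we localize with a partition of unity. Testing with functions concentrated at a vertex is in the spirit of Mumford's local stability [15].

Section 2 derives the univariate estimates that we need. Section 3 states the characterization, interprets its conditions and gives examples. Section 4 contains the proof. Section 5 applies the bounds to stochastic programs, and Section 6 is a summary.

## 2 The Univariate Case

If $\xi$ is uniform on $[0,1]$ then $\binom ni\mathbf E[\xi^i(1-\xi)^{n-i}]=1/(n+1)$, and the bound of [7] becomes

$$EM_n=\frac1{n+1}\sum_{i=0}^nf(i/n).$$

To pass to a polytope we will multiply $f$ by cutoff functions, which destroys convexity. So we need a quantitative form of the monotonicity of these sums.

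Fix integers $n<m\le3n$, and let $j=m-n$ and $\delta=1/n-1/m$. For real $r>0$ and $g$ with compact support in $[0,\infty)$, define

$$T_r^+g=\frac1r\sum_{i\ge0}g(i/r),\qquad T_r^-g=\frac1r\sum_{i\ge1}g(i/r),\qquad \Delta^\pm=\pm\frac2\delta\,(T_n^\pm-T_m^\pm).$$

The plus sign leads to upper bounds and the minus sign to lower bounds. We omit the sign from statements that hold for both.

Let $h_s(t)=\max\{s-t,0\}$, $\kappa(s)=\Delta h_s$ and $\tau(s)=T_mh_s$. If $g$ is continuous and $g''$ is a finite measure on $(0,\infty)$ then $g=\int h_s\,g''(ds)$, and hence

$$\Delta g=\int\kappa(s)\,g''(ds),\qquad g(0)=\int s\,g''(ds).\tag{1}$$

**Lemma 1** *For all $s>0$:*

*(a) $|\kappa(s)-s|\le1/j$;*

*(b) $\kappa(s)\ge0$ and $\int_0^s\kappa\le4\tau(s)$;*

*(c) $\kappa(s)\ge\frac1{18}\min\{j,1/s\}\,\tau(s)$.*

**Proof.** Let $\{y\}$ denote the fractional part of $y$, and let $\phi(y)=\{y\}(1-\{y\})$. Summing an arithmetic progression gives

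$$T_r^\pm h_s=\frac{s^2}2\pm\frac s{2r}+\frac{\phi(rs)}{2r^2}.\tag{2}$$

So $\kappa^++\kappa^-=2s$ and $|\kappa(s)-s|\le1/(4n^2\delta)=m/(4nj)$, which proves (a). Differentiating (2) in $r$ yields

$$\kappa^+(s)=\frac2\delta\int_n^m\frac{(\lfloor rs\rfloor+1)\{rs\}}{r^3}\,dr,\qquad \kappa^-(s)=\frac2\delta\int_n^m\frac{\lfloor rs\rfloor(1-\{rs\})}{r^3}\,dr.\tag{3}$$

Hence $0\le\kappa(s)\le2s$, and $\int_0^s\kappa^+\le s^2\le2\tau^+(s)$. The function $\kappa^-$ vanishes on $[0,1/m]$, and for $s\ge1/m$ we have

$$\int_0^s\kappa^-\le s^2-m^{-2}\le2s(s-1/m)\le4\tau^-(s)$$

by (2). This proves (b).

For (c), let $s^+=1/m$ and $s^-=1/n$. If $s<s^+$ then $\kappa^+=2m\tau^+$, and if $s<s^-$ then $\kappa^-=2\tau^-/\delta$. In both cases $\kappa\ge j\tau$.

Now let $s\ge s^\pm$. The integer factor in the corresponding integrand of (3) is at least $rs/2$. The integral of $\{y\}$, or of $1-\{y\}$, over any interval of length $\lambda$ is at least $\frac14\min\{\lambda^2,\lambda\}$. Therefore

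$$\kappa(s)\ge\frac{2nm}j\cdot\frac s{2m^2}\cdot\frac j4\min\{js,1\}\ge\frac{s^2}{12}\min\{j,1/s\}.$$

Finally, (2) gives $\tau(s)\le s^2/2+s/m\le3s^2/2$. ■

We now introduce the cutoff. Let $b,B>0$, suppose that $p=0$ or $p>3b$, and let $I=[p-2b,p+2b]\cap[0,\infty)$. Let $\chi\ge0$ be a smooth function on $\mathbf R$ that vanishes outside $[p-b,p+b]$ and satisfies $\chi,|\chi'|,|\chi''|\le B$. For $u\ge0$ on $I$ we write $\|u\|=T_m(\mathbf 1_Iu)$.

**Lemma 2** *There is a constant $C=C(b,B)$ with the following property. For $0<\eta<b$, all $j\ge j_0(\eta,b,B)$, and every smooth convex $u\ge0$ on $I$, we have $|\Delta(\chi u)|\le\eta\|u\|$ if $p>0$, while if $p=0$,*

$$\Delta(\chi u)\ge\chi(0)u(\eta)-C\eta\|u\|,\tag{4}$$

$$T_m(\mathbf 1_{[0,\eta]}\chi u)\le72\eta\,\Delta(\chi u)+C\eta\|u\|.\tag{5}$$

**Proof.** Note that $m>j$ is large. By convexity, $u\ge u(t)$ on at least one side of any point $t$. So $u(t)\le4\|u\|/\eta$ when $t$ is at distance at least $\eta/2$ from the ends of $I$. Difference quotients then give $|u'(t)|\le8\|u\|/\eta^2$ at distance at least $\eta$. The same estimates hold with $b$ in place of $\eta$. If $p>0$ they give $\int|(\chi u)''|\le C\|u\|$, and the assertion follows from (1) and Lemma 1(a).

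Let $p=0$, and write $u=u_0+u_1$ with

$$u_1=\int_0^\eta h_s\,u''(s)\,ds.$$

On $[0,\eta]$ the function $u_0$ is the tangent to $u$ at $\eta$, and elsewhere it equals $u$. The slope of this tangent is at most $u'(b)\le C_1\|u\|$, where $C_1=8/b^2$. With $\beta=u_0(0)+C_1\eta\|u\|$ we therefore have

$$-C_1\eta\|u\|\le u_0\le\beta\quad\text{on }[0,\eta].$$

In particular, $\beta\ge u(\eta)\ge0$ and $T_mu_1\le C\|u\|$. The estimates above bound $\int|(\chi u_0)''|$ by $\|u\|$ times a constant depending on $\eta,b,B$. So for large $j$, (1) and Lemma 1(a) give

$$\Delta(\chi u_0)\ge\chi(0)\beta-C\eta\|u\|.\tag{6}$$

We turn to $u_1$. Since $\chi\ge0$ on $\mathbf R$, Taylor's formula gives the standard inequality $\chi'(0)^2\le2B\chi(0)$. Hence on $[0,\eta]$,

$$|\chi'|\le C\big(\sqrt{\chi(0)}+\eta\big),\qquad \chi\ge\chi(0)/2-C\eta^2.$$

For $s\le\eta$ and $j\ge1/\eta$, (1) and Lemma 1(b),(c) now yield

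$$\begin{aligned}\Delta(\chi h_s)&=\kappa(s)\chi(s)+\int_0^s\kappa\,(\chi''h_s-2\chi')\\&\ge\Big(\frac{\chi(0)}{36\eta}-C\sqrt{\chi(0)}-C\eta\Big)\tau(s)\ \ge\ \Big(\frac{\chi(0)}{72\eta}-C'\eta\Big)\tau(s).\end{aligned}$$

We integrate against $u''(s)\,ds$ and add (6) to obtain

$$\Delta(\chi u)\ge\chi(0)\Big(\beta+\frac{T_mu_1}{72\eta}\Big)-C\eta\|u\|.$$

This implies (4). It also implies (5), because $T_m(\mathbf 1_{[0,\eta]}u)\le2\eta\beta+T_mu_1$ and $\chi\le\chi(0)+B\eta$ on $[0,\eta]$. ■

Inequality (4) says that refinement gains approximately the boundary value of $\chi u$, or more. Inequality (5) says that the gain is much larger if $\chi u$ has appreciable mass next to the boundary.

## 3 Geometry and Interpretation of the Conditions

Let $P\subset\mathbf R^d$ be a lattice polytope with volume $V>0$, and let $\xi$ be uniform on $P$. Define

$$P_n^+=P\cap\tfrac1n\mathbf Z^d,\qquad P_n^-=(\operatorname{int}P)\cap\tfrac1n\mathbf Z^d,$$

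$$S_n^\pm f=n^{-d}\sum_{x\in P_n^\pm}f(x),\qquad A_n^\pm f=\frac{S_n^\pm f}{S_n^\pm1}.$$

The set $P_n^-$ is nonempty for $n>d$. On the unit cube and the standard simplex, $A_n^+f$ equals the respective bounds $EM_{n,d}^{rec}$ and $EM_{n,d}^{sim}$ of [7].

For each facet $F$, let $\ell_F$ be the affine function with primitive integer gradient that vanishes on $F$ and is nonnegative on $P$. Let $\sigma$ be the measure on $\partial P$ that equals surface measure divided by $|\nabla\ell_F|$ on $F$. For any interior point $x_0$, decomposing $P$ into pyramids gives

$$\int_Pg\,dx=\sum_F\ell_F(x_0)\int_F\int_0^1g\big(x_0+t(y-x_0)\big)\,t^{d-1}\,dt\,d\sigma(y).\tag{7}$$

Let $\mathcal F$ be the class of lower semicontinuous convex functions $f:P\to\mathbf R\cup\{+\infty\}$ that are finite on $\operatorname{int}P$ and $\sigma$-integrable. By (7) they are integrable over $P$. Following Donaldson [9], set

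$$L(f)=\int_{\partial P}f\,d\sigma-a\int_Pf\,dx,\qquad a=\sigma(\partial P)/V.$$

We use the following facts from Ehrhart theory [2, 4]. The number $N(n)$ of integer points in $nP$, and their vector sum $G(n)$, are polynomials in $n$, and

$$N(n)=Vn^d+\tfrac12\sigma(\partial P)n^{d-1}+\cdots.\tag{8}$$

For the interior of $nP$, the number and the sum are $(-1)^dN(-n)$ and $(-1)^{d+1}G(-n)$. So the centroid of $P_n^\pm$ is $c(\pm n)$, where $c(n)=G(n)/(nN(n))$ is a rational function with limit $\mathbf E\xi$.

Our three conditions are as follows.

**(C1)** At each vertex of $P$, the primitive integer vectors along the edges form a basis of $\mathbf Z^d$.

**(C2)** $c(n)=\mathbf E\xi$ for all $n\ge1$.

**(C3)** $L(f)>0$ for every $f\in\mathcal F$ that is not affine.

**Theorem 3** *For a $d$-dimensional lattice polytope $P\subset\mathbf R^d$ the following are equivalent.*

*(i) There is an integer $k\ge1$ such that $A_k^+f\ge A_{2k}^+f\ge A_{3k}^+f\ge\cdots$ for all convex $f:P\to\mathbf R$.*

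*(ii) There are an integer $k\ge1$ and infinitely many $n$ such that $A_n^+f\ge A_{n+k}^+f$ for all convex $f:P\to\mathbf R$.*

*(iii) Conditions (C1), (C2) and (C3) hold.*

*(iv) There is an integer $k>d$ such that, for all $n\ge k$, $m\ge n+k$ and convex $f:P\to\mathbf R$,*

$$A_n^-f\le A_m^-f\le\mathbf Ef(\xi)\le A_m^+f\le A_n^+f.$$

The implications (iv) ⇒ (i) ⇒ (ii) are immediate, and the other two are proved in Section 4. First we interpret the conditions.

Condition (C1) says that $P$ is a Delzant polytope, or equivalently that its toric variety is smooth. Condition (C2) is Ono's condition [17]. It is an identity between polynomials, and so it can be checked on finitely many grids. On an interval, (C3) is the strict Edmundson-Madansky inequality for the uniform distribution.

For a Delzant polytope, (C3) holds if and only if the toric manifold has a torus-invariant Kähler metric of constant scalar curvature in the class determined by $P$. This is [16, Theorem 1.0.1 and Corollary 1.0.3], which rests on [5, 6, 9, 21] among other work. Thus, *for a lattice polytope satisfying (C2), statement (i) holds exactly when the toric variety is smooth and carries such a metric.* We do not use this interpretation in the proofs.

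Zhou and Zhu's test for stability ([21]; see [16, Theorem 1.0.5]) supplies examples. If $f\ge0=f(x_0)$ then (7) and convexity give

$$\int_Pf\,dx\le\frac1{d+1}\sum_F\ell_F(x_0)\int_Ff\,d\sigma.$$

So (C3) holds if $L$ vanishes on affine functions and $a\,\ell_F(x_0)<d+1$ for every facet $F$. When $P$ is centrally symmetric, $L$ vanishes on affine functions and (C2) holds.

Consider the box with a two-sided budget constraint,

$$P=\{x\in[-1,1]^d:|x_1+\dots+x_d|\le1\},\qquad d\ge2.$$

Here $\ell_F(0)=1$ for all $F$ and $a=d$, so (C2) and (C3) hold. If $d$ is even then exactly $d$ constraints are active at each vertex, and their normals form a basis of $\mathbf Z^d$. If $d$ is odd then some vertices lie on $d+1$ facets. Hence this polytope satisfies (i) if and only if $d$ is even. The cross-polytope $\{\sum_i|x_i|\le1\}$ violates (C1), and therefore (i), in every dimension $d\ge2$.

The step $k$ cannot be dropped from the theorem. The octagon

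$$P=\{x\in[0,3]^2:1\le x_1+x_2\le5,\ |x_1-x_2|\le2\}$$

satisfies (C1) and is symmetric about $x_0=(3/2,3/2)$. Since $a=8/7$ and $\ell_F(x_0)\le2$, it satisfies all three conditions. We have $N(n)=7n^2+4n+1$, and for $f(x)=\max\{1-nx_1,0\}$,

$$A_n^+f=\frac{n+1}{N(n)},\qquad A_{n+1}^+f=\frac{n+2+(n+4)/(n+1)}{N(n+1)}.$$

The difference $A_{n+1}^+f-A_n^+f$ has the sign of $4n^2-14n-6$. So a step of one fails at every $n\ge4$.

## 4 The Multivariate Case

We first set up the local coordinates that are available under (C1). Given $p\in P$, take a vertex of the smallest face containing $p$ as the origin, and take its primitive edge vectors as a basis. The resulting coordinates $t$ preserve volume and every grid $\frac1n\mathbf Z^d$. We have $P\subset\{t\ge0\}$. The facets containing $p$ lie in the hyperplanes $t_i=0$ for which $p_i=0$, and on them $\sigma$ is Lebesgue measure. Choose $b>0$ so small that every nonzero $p_i$ exceeds $3b$ and

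$$\{t\ge0:|t-p|_\infty\le3b\}\subset P.$$

By compactness there are finitely many smooth functions $\chi\ge0$ that sum to one on $P$, each supported in one of the cubes $|t-p|_\infty<b$. In the coordinates belonging to $\chi$,

$$S_n^\pm(\chi f)=(T_n^\pm\otimes\dots\otimes T_n^\pm)(\chi f).\tag{9}$$

### 4.1 Sufficiency of the conditions

**Proposition 4** *Conditions (C1)–(C3) imply statement (iv) of Theorem 3.*

**Proof.** It suffices to find $k>d$ such that, for both signs and all convex $f$,

$$\pm(A_n^\pm f-A_m^\pm f)\ge0\quad\text{whenever }n+k\le m\le3n\text{ and }n\ge k.\tag{10}$$

Indeed, any difference $m-n\ge k$ splits into steps of size between $k$ and $2k$, and (10) applies to each step. Also, $A_m^\pm f\to\mathbf Ef(\xi)$ because $f$ is bounded and is continuous on $\operatorname{int}P$.

Suppose there is no such $k$. Then for one sign, which we now suppress, there are violations $(n_l,m_l,f_l)$ of (10) with $m_l-n_l\to\infty$. We drop the index $l$ from $n$ and $m$. We will construct a limit function that violates (C3).

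*Normalization.* Replace $f_l$ by the largest convex function with the same values on $P_n^+\cup P_m^+$. This is a maximum of finitely many affine functions. Since the violation is strict, a small perturbation makes $f_l$ smooth and strictly convex on $\mathbf R^d$.

Fix $x_0\in\operatorname{int}P$. By (C2) the rational function $c$ is constant, so for either sign we may subtract an affine function from $f_l$. After doing so and rescaling, we have

$$f_l\ge0=f_l(x_0),\qquad S_mf_l=1.$$

Let $D=\pm\frac2\delta(S_n^\pm-S_m^\pm)$. The violation of (10) now reads $Df_l<D1/S_m1$. By (8) and reciprocity, $S_n^\pm1$ is a polynomial in $1/n$ that begins $V\pm\sigma(\partial P)/(2n)$. So $D1\to\sigma(\partial P)$ and $S_m1\to V$, and

$$\limsup_lDf_l\le a.\tag{11}$$

For each $x$ we have $f_l\ge f_l(x)$ on a half-space whose boundary contains $x$. Together with $S_mf_l=1$, this bounds the $f_l$ uniformly on compact subsets of $\operatorname{int}P$. Along a subsequence they converge, locally uniformly on $\operatorname{int}P$, to a convex function $f\ge0$ with $f(x_0)=0$. We extend $f$ to $P$ by taking its lower semicontinuous closure.

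*The boundary integral of $f$.* Telescoping (9) gives

$$Df_l=\sum_\chi\sum_{i=1}^dD_{\chi,i},$$

where $D_{\chi,i}$ is obtained from $\chi f_l$ by applying $\Delta$ in $t_i$, $T_n$ in the earlier coordinates and $T_m$ in the later ones. Write $t=(t_i,y)$, and let $\mu_l$ be the discrete measure in $y$ given by these $d-1$ sums. We apply Lemma 2 to $u_y=f_l(\cdot,y)$ on each line that meets the support of $\chi$.

The error terms involve $\int\|u_y\|\,d\mu_l(y)$, taken over these lines. This is a sum of values of $f_l$, with weights at most $n^{-d}$, on a rectangular grid with spacings $1/n$ or $1/m$. Each half-open cell $m^{-1}(z+[0,1)^d)$, $z\in\mathbf Z^d$, contains at most one point of that grid. For $m>1/b$, the $2^d$ vertices of every cell that occurs belong to $P_m^\pm$, with the sign under consideration. By convexity and nonnegativity, the value of $f_l$ in a cell is at most the sum of its values at the vertices. Hence

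$$\int\|u_y\|\,d\mu_l(y)\le2^d(m/n)^dS_mf_l\le6^d.\tag{12}$$

If $p_i>0$, Lemma 2 and (12) give $D_{\chi,i}\to0$. If $p_i=0$, then for each small $\eta$ and all large $l$, (4) gives

$$D_{\chi,i}\ge\int\chi(0,y)f_l(\eta,y)\,d\mu_l(y)-C\eta.$$

We let $l\to\infty$, using nonnegativity and locally uniform convergence, and obtain

$$\liminf_lD_{\chi,i}\ge\int_{y>0}\chi(0,y)f(\eta,y)\,dy-C\eta.$$

We then let $\eta\to0$, using Fatou's lemma and lower semicontinuity, to get $\liminf_lD_{\chi,i}\ge\int_{\{t_i=0\}}\chi f\,d\sigma$. Summing over $\chi$ and $i$ and using (11) yields

$$\int_{\partial P}f\,d\sigma\le a.\tag{13}$$

*The volume integral of $f$.* We have shown that all the $D_{\chi,i}$ are bounded below as $l\to\infty$. By (11) they are then also bounded above. This is true for every ordering of the coordinates in each cube.

Given $\chi$ and $i$ with $p_i=0$, put coordinate $i$ first, so that $\mu_l$ involves only $T_m$. Then (5) and (12) give

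$$S_m(\mathbf 1_{\{t_i\le\eta\}}\chi f_l)\le C\eta$$

for large $l$, with $C$ independent of $\eta$. Once these layers are removed, the support of each $\chi$ in $P$ lies in a compact subset of $\operatorname{int}P$, where $f_l\to f$ uniformly. So $S_mf_l=1$ implies $\int_Pf\,dx\ge1-C\eta$ for all small $\eta$, and hence $\int_Pf\,dx\ge1$.

By (13) we have $f\in\mathcal F$ and $L(f)\le0$. But $f$ is not affine, since it is nonnegative, vanishes at an interior point and has positive integral. This contradicts (C3). ■

### 4.2 Necessity of the lattice conditions

For the rest of Section 4 we assume statement (ii) of Theorem 3. We let $n\to\infty$ through the values given there and put $m=n+k$.

**Proposition 5** *Statement (ii) implies (C1) and (C2).*

**Proof.** Applying (ii) to affine functions gives $c(n+k)=c(n)$ for infinitely many $n$. So the rational function $c$ is periodic, hence constant, and (C2) holds.

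For (C1), translate a vertex to the origin, and let $v^1,\dots,v^e$ be its primitive edge vectors. Let $W$ be a finite set of nonzero integer points that generates the same cone as these vectors. On this cone define

$$\nu(x)=\max\Big\{\sum_{w\in W}\lambda_w:\ \sum_{w\in W}\lambda_ww=x,\ \lambda\ge0\Big\}.$$

The function $\nu$ is concave and positively homogeneous. The set $\Gamma$ of integer points of the cone with $\nu\le1$ is finite. For the convex function $f=\max\{1-n\nu,0\}$ and large $n$,

$$A_n^+f=\frac1{N(n)}\sum_{z\in\Gamma}(1-\nu(z)),\qquad A_m^+f\ge\frac1{N(m)}\sum_{z\in\Gamma}\Big(1-\nu(z)+\frac km\nu(z)\Big).$$

Since $N(m)/N(n)=1+dk/n+O(n^{-2})$, statement (ii) gives in the limit

$$\sum_{z\in\Gamma}\big[(d+1)\nu(z)-d\big]\le0.\tag{14}$$

We use (14) twice. First let $W$ consist of the nonzero integer points of $co\{0,v^1,\dots,v^e\}$. Then $\nu\ge1$ at every nonzero integer point of the cone, and $\nu(v^i)=1$. The origin contributes $-d$ to (14), and every other point of $\Gamma$ contributes $1$. Hence $e\le d$, and so $e=d$.

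Now write each integer point of the cone as $z=\sum_iz_iv^i$, and put $|z|_1=\sum_iz_i$. Call $z$ *fractional* if some $z_i$ is not an integer. If the $v^i$ are not a basis of $\mathbf Z^d$ then fractional points exist. Suppose so, and let $q+1$ be the least number of nonzero coordinates of a fractional point. We have $q\ge1$ because the $v^i$ are primitive.

Take a fractional $z$ with $q+1$ nonzero coordinates. The points $\sum_i\{z_i\}v^i$ and $\sum_i\{-z_i\}v^i$ are fractional, and their coordinate sums total at most $q+1$. So a fractional point $z^*$ of least coordinate sum satisfies $|z^*|_1\le(q+1)/2\le q$. Our second choice is

$$W=\{qv^1,\dots,qv^d\}\cup\{z\text{ fractional}:|z|_1\le q\}.$$

A nonfractional point with $|z|_1\le q$ has at most $q$ nonzero coordinates. No fractional point can enter its representation, so $\nu(z)=|z|_1/q$. By symmetry among $z_1,\dots,z_d$ and $q-|z|_1$, the average of $|z|_1$ over these points is $dq/(d+1)$. Together they therefore contribute zero to (14).

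Every other integer point of the cone either belongs to $W$ or has $|z|_1>q$. So it has $\nu\ge1$, and it contributes $1$ if it belongs to $\Gamma$. Finally, $z^*$ minimizes $|\cdot|_1$ over $W$, so $\nu(z^*)=1$. The sum in (14) is thus positive, a contradiction. ■

### 4.3 Necessity of the strict boundary inequality

By Proposition 5 we may use (9). Let $g$ be smooth near $P$. The Euler-Maclaurin formula, applied in each coordinate of (9), gives

$$S_n^+g=\int_Pg\,dx+\frac1{2n}\int_{\partial P}g\,d\sigma+\frac{\alpha(g)}{n^2}+O(n^{-3})$$

for some constant $\alpha(g)$. Dividing by $S_n^+1$ and taking differences yields

$$n^2(A_n^+g-A_{n+k}^+g)\to\frac k{2V}L(g).\tag{15}$$

So $L\ge0$ on smooth convex functions, and $L=0$ on affine functions. To obtain strictness we exploit the freedom to raise a convex function between the points of the coarser grid.

For a positive definite quadratic form $Q$, define

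$$\psi_Q(y)=\inf\{\mathbf EQ(Z-y):\ \mathbf EZ=y\},$$

where $Z$ ranges over random vectors taking finitely many values in $\mathbf Z^d$. This is the local dual quantization error of [19] for the integer lattice. It is nonnegative, even and $\mathbf Z^d$-periodic, and it vanishes on $\mathbf Z^d$. The sum $Q(y)+\psi_Q(y)=\inf\mathbf EQ(Z)$ is a finite convex function of $y$. By periodicity, $\psi_Q$ is therefore bounded and Lipschitz.

**Lemma 6** *Assume statement (ii), and let $g\in\mathcal F$. Then $L(g)\ge0$. If $g-Q$ agrees with an affine function on an open set $U\subset\operatorname{int}P$, then*

$$\int_U\psi_Q(kx)\,dx\le kL(g).$$

**Proof.** First let $g$ be smooth near $P$. Take a smooth $\zeta$ with compact support in $U$ and $0\le\zeta\le1$, and set

$$g_n(x)=g(x)+\frac1{2n^2}\zeta(x)\psi_Q(nx).$$

The distributional Hessian of $n^{-2}\psi_Q(nx)$ is at least $-\nabla^2Q$. The terms in which a derivative falls on $\zeta$ are uniformly $O(1/n)$. So on $U$ the Hessian of $g_n$ is at least $\frac12\nabla^2Q-O(1/n)$, and $g_n$ is convex on $P$ for large $n$.

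We have $g_n=g$ on $P_n^+$. For $x\in P_m^+$ we have $nx+kx\in\mathbf Z^d$, so $\psi_Q(nx)=\psi_Q(kx)$. The inequality $A_m^+g_n\le A_n^+g_n$ therefore becomes

$$\tfrac12A_m^+\big(\zeta\,\psi_Q(k\,\cdot)\big)\le n^2(A_n^+g-A_m^+g).$$

By (15), $\int\zeta(x)\psi_Q(kx)\,dx\le kL(g)$. Now let $\zeta$ increase to $\mathbf 1_U$.

For general $g$, subtract an affine function so that $g\ge0=g(x_0)$ at an interior point $x_0$. As $t\uparrow1$, the functions $g^t(x)=g(x_0+t(x-x_0))$ increase to $g$ on $P$, and so $L(g^t)\to L(g)$. Each $g^t$ is finite and convex near $P$, so its mollifications are convex and converge uniformly on $P$. On a given relatively compact open subset of $U$, they differ from $t^2Q$ by an affine function once $t$ is close to one and the mollifier is narrow. Since $\psi_{t^2Q}=t^2\psi_Q$, both assertions follow from the smooth case. ■

The next proposition completes the proof of Theorem 3.

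**Proposition 7** *Statement (ii) implies (C3).*

**Proof.** By Lemma 6 we need only rule out a nonaffine $f\in\mathcal F$ with $L(f)=0$. Suppose that such an $f$ exists.

*Choice of a point.* Let $\Sigma$ be the union of all affine subspaces of dimension at most $d-2$ that are spanned by points of $\frac1k\mathbf Z^d$. There are countably many of them, so in each direction almost every line misses $\Sigma$. If $f$ were affine near every point of $(\operatorname{int}P)\setminus\Sigma$, it would be affine along these lines within $\operatorname{int}P$. By continuity it would be affine along all lines, and hence affine. So there is a point $x_0\in(\operatorname{int}P)\setminus\Sigma$ near which $f$ is not affine.

Subtract a supporting affine function, so that $f\ge0=f(x_0)$. Then $x_0$ is not interior to the compact convex set $\{f=0\}$. Hence there is a unit vector $\theta$ such that $\rho(x)=\theta^\top(x-x_0)$ is nonnegative on this set.

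*A thin convex set.* Given $\varepsilon>0$, let

$$u=Mf+\rho/\varepsilon-1,\qquad K=\{x\in P:u(x)\le0\}.$$

Here $M>0$ is so large that $u>0$ on $P\cap\{\rho\le-\varepsilon\}$. This is possible because $f$ is bounded away from zero on that compact set. Then $L(u)=0$, $u(x_0)=-1$ and $u\ge-2$. The set $K$ is compact and convex, it has $x_0$ in its interior, and

$$0<\eta\equiv\max_K|\rho|\le\varepsilon.$$

Write $K_\lambda=x_0+\lambda(K-x_0)$, let $R$ be the diameter of $P$, and define

$$Q(z)=\frac18\Big(\frac{(\theta^\top z)^2}{\eta^2}+\frac{|z|^2}{R^2}\Big),\qquad\gamma(x)=Q(x-x_0)-\frac12.$$

On $K$ we have $-1/2\le\gamma\le-1/4$. The lower semicontinuous function

$$g=\max\{u,\min\{\gamma,-1/4\}\}$$

equals $\max\{u,\gamma\}$ where $u<0$, and it equals $u$ where $u>-1/4$. On any segment where $u$ is finite, $u$ is continuous, so these two sets form a relatively open cover of the segment. Hence $g$ is convex.

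Since $u\le g\le u+2\cdot\mathbf 1_K$, we have $g\in\mathcal F$ and $L(g)\le2\sigma(K\cap\partial P)$. Applying (7) to $\mathbf 1_K$ gives $\sigma(K\cap\partial P)\le C\operatorname{vol}K$, because $K$ is convex and contains $x_0$. On $K_{1/2}$ we have $u\le-1/2$, and so $g=\gamma$ there. Lemma 6 now yields

$$\int_{K_{1/2}}\psi_Q(kx)\,dx\le C\operatorname{vol}K,\tag{16}$$

with $C$ independent of $\varepsilon$.

*The contradiction.* Let $H$ be the hyperplane $\{\rho=0\}$, and let $H_0$ be the affine hull, possibly empty, of $H\cap\frac1k\mathbf Z^d$. There are two cases.

Suppose $H_0=H$. Then $r\theta\in\mathbf Z^d$ for some $r>0$, and $kr\theta^\top x_0\in\mathbf Z$. An integer-valued random variable with mean $y$ has variance at least $\phi(y)=\{y\}(1-\{y\})$. We apply this to $r\theta^\top Z$. For small $\varepsilon$ and $x\in K$ we obtain

$$\psi_Q(kx)\ge\frac{\phi(kr\rho(x))}{8r^2\eta^2}\ge\frac{k\,|\rho(x)|}{16r\eta^2}.$$

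Choose $x_1\in K$ with $|\rho(x_1)|=\eta$. On $x_1+\frac14(K-x_1)\subset K$ we have $|\rho|\ge\eta/2$. Shrinking this set toward $x_0$ shows that $|\rho|\ge\eta/4$ on a subset of $K_{1/2}$ of volume $8^{-d}\operatorname{vol}K$. The left-hand side of (16) is therefore at least a fixed positive multiple of $\eta^{-1}\operatorname{vol}K$. This is impossible as $\varepsilon\to0$.

Suppose $H_0\ne H$. Then $H_0\subset\Sigma$, so $x_0\notin H_0$. Fix $\lambda\in(0,1/2]$ such that $H_0$ misses the closed ball of radius $\lambda R$ about $x_0$. By (16) there is a point $x_\varepsilon\in K_\lambda$ with $\psi_Q(kx_\varepsilon)\le C\lambda^{-d}$. So there are random vectors $Y_\varepsilon$ in $\frac1k\mathbf Z^d$, with means $x_\varepsilon$, for which $\mathbf EQ(Y_\varepsilon-x_\varepsilon)$ stays bounded as $\varepsilon\to0$.

By the definition of $Q$, the $Y_\varepsilon$ are bounded in $L^2$ and $\mathbf E\rho(Y_\varepsilon)^2=O(\varepsilon^2)$. A subsequence converges in distribution, with convergence of means, to a random vector $Y$ that takes its values in $H\cap\frac1k\mathbf Z^d$. Then $\mathbf EY\in H_0$ and $|\mathbf EY-x_0|\le\lambda R$, contrary to the choice of $\lambda$. ■

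## 5 A Convergence Result

We now apply the two sequences of bounds to the stochastic program

$$z^*=\min_{x\in X}\mathbf Ef(x,\xi),$$

in which $x$ denotes the decision vector and $\xi$ is uniform on $P$. Two-stage linear programs with random right-hand sides and finite recourse are the standard example in which $f(x,\cdot)$ is convex. The approximating programs have equally likely scenarios:

$$z_n^\pm=\min_{x\in X}A_n^\pm f(x,\cdot).$$

**Theorem 8** *Let $P$ satisfy (C1)–(C3), and let $k$ be as in Theorem 3(iv). Let $X$ be a nonempty compact subset of a Euclidean space, and let $f$ be continuous on $X\times P$ and convex in its second argument. Then for $n\ge k$ and $m\ge n+k$,*

$$z_n^-\le z_m^-\le z^*\le z_m^+\le z_n^+.$$

*If $x_n$ attains $z_n^+$, then $\mathbf Ef(x_n,\xi)-z^*\le z_n^+-z_n^-$ for $n\ge k$. This gap tends to zero, and every accumulation point of $\{x_n\}$ is optimal.*

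**Proof.** The chain of inequalities follows by minimizing each term of Theorem 3(iv) over $X$. The same theorem gives $\mathbf Ef(x_n,\xi)\le z_n^+$. Since $f$ is uniformly continuous, $A_n^\pm f(x,\cdot)\to\mathbf Ef(x,\xi)$ uniformly in $x$. So $z_n^\pm\to z^*$, and the last assertion follows from the continuity of $\mathbf Ef(\cdot,\xi)$. ■

Convergence alone holds on any polytope. The conditions add a computable optimality gap that does not increase along the multiples of $k$, where $k$ depends on $P$ but not on $X$ or $f$.

## 6 Summary

For uniform distributions, the higher-order Edmundson-Madansky bounds are equal-weight grid averages. We showed that on a lattice polytope these averages decrease for every convex function, along the multiples of some integer $k$, if and only if the polytope is Delzant, has the same centroid as its grids, and satisfies the strict boundary inequality (C3). The same conditions give increasing lower bounds from the interior grid points.

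Our proof obtains $k$ by compactness and gives no estimate of its size. Finding the least $k$ for a given polytope, and in particular deciding when $k=1$, remains open. We also do not know whether monotonicity of the lower bounds alone forces the three conditions.
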